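# Concave potentials for cyclically antimonotone vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
By Rockafellar's theorem, a cyclically antimonotone scalar variational inequality has a concave potential. We ask whether this remains true for vector variational inequalities on the unit ball of a Banach space that are cyclically antimonotone in the sense of Bao and Gutiérrez, that is, after Gerstewitz scalarization in a given interior direction of the ordering cone. It is true for all such problems if and only if the space is one-dimensional or the cone is a half-space. For Hölder operators whose normalized linear scalarizations lie within $\varepsilon$ of one of them, a small Ekeland perturbation restores a concave potential. In every infinite-dimensional Banach space, we determine its worst-case size over all cones, as $\varepsilon\to0$, up to absolute constants. For Lipschitz operators, this size has order $\varepsilon^{2/3}$ in Hilbert spaces of dimension at least two and $\varepsilon^{p/(2p-1)}$ in infinite-dimensional $L_p$ spaces, $2\le p<\infty$. It is $o(\varepsilon^{1/2})$ exactly in superreflexive spaces.

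**KEYWORDS**
Cyclically antimonotone bifunction; vector variational inequality; Rockafellar's theorem; Ekeland variational principle; superreflexive space

**AMS CLASSIFICATION**
49J40; 47H05; 46B20; 58E30

## 1. Introduction

Castellani and Giuli [1] showed that cyclical antimonotonicity can replace the triangle inequality in the equilibrium version of the Ekeland variational principle. This condition says that the bifunction $h$ has a potential, i.e., a function $g$ with $g(y)-g(x)\le h(x,y)$. For variational inequalities it is completely understood: by Rockafellar's theorem [2], the operator must be a selection of the superdifferential of a concave function.

For vector bifunctions, Miholca [3] and Qiu [4] require all cyclic sums to belong to the ordering cone. Then Rockafellar's theorem applies to every positive linear scalarization. Bao and Gutiérrez [5] obtained Ekeland principles under the weaker condition that the Gerstewitz scalarization in some direction $q$ be cyclically antimonotone. As far as we know, the meaning of this condition for vector variational inequalities has not been examined. For an interior direction, the Gerstewitz function is a maximum of linear functionals. One may therefore expect a concave potential again, with the linear scalarization now varying from point to point.

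We show that this expectation is correct only in dimension one or for half-spaces (Corollary 4.3), and we measure how far it fails. The measure is the least $\delta$ for which the Ekeland perturbation $f+\delta dq$ has a concave potential after scalarization. The problem reduces to a scalar one. If a Hölder operator on the unit ball is cyclically antimonotone up to $\varepsilon$ times the length of the cycle, how far is it, uniformly, from an exactly cyclically antimonotone operator? Our main result, Theorem 3.5, answers this up to absolute constants in every infinite-dimensional Banach space. The answer is expressed through the expected number of steps of a given size that a dyadic martingale can make in the unit ball. Theorem 4.2 gives the vector version.

The closest earlier results concern approximately convex functions. The potentials of our scalar problem are, up to sign, $2\varepsilon$-convex in the sense of [6,7]. On an interval, Páles [7] decomposed such a function into a convex part and a Lipschitz part with constant of order $\varepsilon$. Estimates of Hyers–Ulam type [8] hold in higher dimensions, but control function values rather than supergradients. A related contrast between the line and the plane occurs for the martingale Wasserstein inequality [9,10]. Cepedello Boiso [11] characterized superreflexivity by the approximation of Lipschitz functions by differences of convex functions; see [12] for quantitative developments. Our lower bounds use his idea of testing convex functions along dyadic trees. None of these works gives the rates obtained here.

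Section 2 fixes the notation and the martingale quantity. Section 3 solves the scalar problem, and Section 4 treats vector bifunctions.

## 2. Preliminaries

Throughout, $E\ne\{0\}$ is a real Banach space, $B$ and $B^*$ are the closed unit balls of $E$ and $E^*$, and $d(x,y):=\|y-x\|$. We fix $s\in(0,1]$ and assume $0<\varepsilon\le1/4$. An operator $a:B\to E^*$ is called *$s$-Hölder* if $\|a(x)-a(y)\|\le\|x-y\|^s$ for all $x,y\in B$. The symbol $\asymp$ denotes two-sided estimates up to positive constants as $\varepsilon\to0$.

A bifunction $h:B\times B\to\mathbb R$ is *cyclically antimonotone* if
$$h(x_1,x_2)+\dots+h(x_{n-1},x_n)+h(x_n,x_1)\ge0$$
for all finite sequences in $B$. By [1, Theorem 2.13] (see also [5, Theorem 3.2]), this holds if and only if $h$ has a *potential*, i.e., a function $g:B\to\mathbb R$ with $g(y)-g(x)\le h(x,y)$ for all $x,y\in B$.

For $a:B\to E^*$, write $h_a(x,y):=\langle a(x),y-x\rangle$. Every potential $g$ of $h_a$ is the infimum of the affine functions $g(x)+h_a(x,\cdot)$, and so it is concave. This is Rockafellar's theorem.

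**Definition 2.1.** For $h:B\times B\to\mathbb R$, let
$$\delta(h):=\inf\{\delta\ge0: h+\delta d\text{ has a concave potential}\}.$$
The *stability modulus* of $E$ is
$$\omega_E(\varepsilon):=\sup\{\delta(h_a): a\text{ is $s$-Hölder and }h_a+\varepsilon d\text{ is cyclically antimonotone}\}.$$

**Lemma 2.2.** *For $x\in B$, let $T(x)\subset E^*$ be nonempty, convex and weak\* compact, and let $h(x,y):=\max_{x^*\in T(x)}\langle x^*,y-x\rangle$. Then $h+\delta d$ has a concave potential if and only if there is $b:B\to E^*$ such that $h_b$ is cyclically antimonotone and $b(x)\in T(x)+\delta B^*$ for all $x$.*

**Proof.** If $b$ exists, a potential of $h_b$ is concave and is a potential of $h+\delta d$. Conversely, let $u$ be a concave potential of $h+\delta d$. The concave function $v\mapsto u(x+v)-u(x)$ on $B-x$ is dominated by the support function of $T(x)+\delta B^*$. The sandwich form of the Hahn–Banach theorem gives a linear functional $b(x)$ between them. Hence $b(x)\in T(x)+\delta B^*$, and $u$ is a potential of $h_b$. □

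In particular, $\delta(h_a)$ is the uniform distance from $a$ to the operators $b$ for which $h_b$ is cyclically antimonotone.

A *dyadic tree* of height $n$ is a family $(z_\nu)$, indexed by the strings $\nu$ of signs of length $|\nu|\le n$, such that $z_\nu=\frac12(z_{\nu+}+z_{\nu-})$ for $|\nu|<n$. Points may coincide. For every real function $u$,
$$\sum_{|\nu|<n}2^{-|\nu|}\Big(u(z_\nu)-\frac{u(z_{\nu+})+u(z_{\nu-})}2\Big)=u(z_\emptyset)-2^{-n}\sum_{|\nu|=n}u(z_\nu).\tag{1}$$

**Definition 2.3.** For $\tau>0$, let $N_E(\tau)\in[0,+\infty]$ be the supremum, over all dyadic trees in $B$ of any height $n$, of
$$\sum\{2^{-|\nu|}:|\nu|<n,\ \|z_{\nu+}-z_\nu\|\ge\tau\}.\tag{2}$$
A number $\tau\in(0,1]$ is *$\varepsilon$-admissible* if $\varepsilon\tau N_E(\tau)^{1+s}\ge1$. We denote the supremum of these numbers by $\tau_E(\varepsilon)$ and put
$$\Omega_E(\varepsilon):=\big(\varepsilon\,\tau_E(\varepsilon)\big)^{s/(1+s)}.$$

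The sum (2) is the expected number of steps of length at least $\tau$ of the associated martingale. The function $N_E$ is nonincreasing and vanishes for $\tau>1$. A simple random walk with step $\tau\le1$ on a line, stopped at $\pm\lfloor1/\tau\rfloor\tau$, gives $N_E(\tau)\ge\lfloor1/\tau\rfloor^2\ge1/(4\tau^2)$. Thus $\varepsilon/4$ is $\varepsilon$-admissible, and
$$\varepsilon/2\le\Omega_E(\varepsilon)\le\varepsilon^{s/(1+s)}.\tag{3}$$

The next construction is standard in renorming theory and in the theory of delta-convex functions (cf. [12,13]).

**Lemma 2.4.** *If $N:=N_E(\tau)<+\infty$, there is a convex function $\psi:B\to[0,N]$ such that*
$$\tfrac12\big(\psi(x+v)+\psi(x-v)\big)-\psi(x)\ge1\quad\text{whenever }x\pm v\in B,\ \|v\|\ge\tau.$$

**Proof.** Let $V(x)$ be the supremum of (2) over the trees in $B$ with root $x$. Trees can be prolonged by null steps, so any two trees with roots $x\pm v$ can be joined. This gives $V(x)\ge\frac12(V(x+v)+V(x-v))$, with an additional term $1$ on the right if $\|v\|\ge\tau$. The function $\psi:=N-V$ is bounded and midpoint convex, hence convex. □

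We shall use the following classical results.

(R1) If $E$ is not superreflexive, then for some $\tau>0$ the ball $B$ contains dyadic trees of arbitrary height all of whose steps have length at least $\tau$ (James [14]).

(R2) If $E$ is superreflexive, it has an equivalent norm $|\cdot|$ with modulus of convexity of power type $r$, for some $r\in[2,\infty)$. Such a norm satisfies $\frac12(|x+v|^r+|x-v|^r)-|x|^r\ge c\|v\|^r$ for some $c>0$ and all $x,v$. For $L_p$, $1<p<\infty$, one can take $r=\max\{2,p\}$ (see [15,16]).

(R3) Every infinite-dimensional Banach space contains 2-isomorphic copies of all finite-dimensional Euclidean spaces (Dvoretzky [17]).

## 3. Concave potentials for real-valued bifunctions

We begin with the upper estimate.

**Theorem 3.1.** *For every Banach space $E$, we have $\varepsilon\le\omega_E(\varepsilon)\le14\,\Omega_E(\varepsilon)$.*

**Proof.** Take unit vectors $e\in E$, $e^*\in E^*$ with $\langle e^*,e\rangle=1$. The operator $a(x)=\varepsilon\langle e^*,x\rangle e^*$ is $s$-Hölder, and $0$ is a potential of $h_a+\varepsilon d$. The cycle $e,-e$ shows that $\delta(h_a)\ge\varepsilon$. This proves the first inequality.

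Now let $a$ be any $s$-Hölder operator such that $h_a+\varepsilon d$ has a potential $g$. Put $\tau:=2\tau_E(\varepsilon)$, $N:=N_E(\tau)$ and $\rho:=(\varepsilon\tau)^{1/(1+s)}<1$. Either $\tau>1$ or $\tau$ is not admissible. In both cases $N<1/\rho$, that is,
$$\varepsilon\tau N<\rho^s.\tag{4}$$

Let $\psi$ be given by Lemma 2.4. Being convex with values in $[0,N]$, it is $2N$-Lipschitz on $\frac12B$. Consider $x,y\in\frac12B$ and $p\in\partial\psi(x)$, and write $m=(x+y)/2$, $v=(y-x)/2$. The function
$$\gamma(t):=\tfrac12\big(\psi(m+tv)+\psi(m-tv)\big)-\psi(m),\qquad 0\le t\le1,$$
is convex and nonnegative, with $\gamma(0)=0$. If $\|v\|\ge\tau$, then $\gamma(\tau/\|v\|)\ge1$, and so $\gamma(1)\ge\|v\|/\tau$. Since $\langle p,y-x\rangle\le2(\psi(m)-\psi(x))$, in all cases
$$\psi(y)-\psi(x)-\langle p,y-x\rangle\ge2\gamma(1)\ge\|y-x\|/\tau-2.$$
Hence $\psi_0(x):=\psi(x/2)$ is $N$-Lipschitz on $B$, and every finite convex combination $x=\sum t_ix_i$ in $B$ satisfies
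$$\sum t_i\psi_0(x_i)-\psi_0(x)\ge\frac1{2\tau}\sum t_i\|x_i-x\|-2.$$
On the other hand, averaging the potential inequality gives
$$\sum t_ig(x_i)-g(x)\le\varepsilon\sum t_i\|x_i-x\|.$$
Therefore $G:=g-2\varepsilon\tau\psi_0$ fulfills $\sum t_iG(x_i)\le G(x)+4\varepsilon\tau$. Its least concave majorant $U$ on $B$ thus satisfies $G\le U\le G+4\varepsilon\tau$.

Define the concave function $u(x):=U((1-\rho)x)/(1-\rho)$ on $B$. Given distinct $x,y\in B$, put
$$v:=\frac{y-x}{\|y-x\|},\qquad x':=(1-\rho)x,\qquad z:=x'-\rho v\in B.$$
The points $z$, $x'$, $(1-\rho)y$ are collinear, in this order. By the concavity of $U$,
$$\frac{u(y)-u(x)}{\|y-x\|}\le\frac{U(x')-U(z)}\rho\le\frac{G(x')-G(z)+4\varepsilon\tau}\rho\le\langle a(z),v\rangle+\varepsilon+2\varepsilon\tau N+4\rho^s.$$
As $\|z-x\|\le2\rho$, we have $\langle a(z),v\rangle\le\langle a(x),v\rangle+2\rho^s$. By (3) and (4),
$$\delta(h_a)\le\varepsilon+8\rho^s\le(2+8\sqrt2)\,\Omega_E(\varepsilon),$$
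which proves the second inequality. □

The lower estimates rest on two lemmas.

**Lemma 3.2.** *Let $a:B\to E^*$ be continuous. If $g$ is a potential of $h_a+\varepsilon d$ and $u$ is a potential of $h_a+\delta d$, then $u-g$ is $(\varepsilon+\delta)$-Lipschitz.*

**Proof.** Adding the inequality for $u$ at $(x,y)$ and the one for $g$ at $(y,x)$, we obtain
$$(u-g)(y)-(u-g)(x)\le\big(\|a(x)-a(y)\|+\varepsilon+\delta\big)\|y-x\|.$$
Apply this along finer and finer subdivisions of a segment, on which $a$ is uniformly continuous. □

The next lemma attaches a label $i$ to each of finitely many triples of points. Every label receives its own transversal direction, in which a small bump is placed. A concave function that follows these bumps must bend on all the labelled triples simultaneously.

**Lemma 3.3.** *Let $I$ be a finite nonempty set, and let $H=\mathbb R^I$ have the Euclidean norm $|\cdot|$ and canonical basis $(k_i)$. Consider a linear map $P:E\to H$ with $\|P\|\le1$, and vectors $e_i\in E$ with $\|e_i\|\le3$ and $Pe_i=k_i$. Let $\kappa>0$ and $0<\theta\le1/6$, and let $w_i:E\to[0,1]$ be $\Lambda$-Lipschitz functions with $\Lambda\theta\le16$. Then there exist $a:B\to E^*$ and $g:B\to\mathbb R$ with the following properties.*

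(a) *We have $\|a\|\le2\kappa$, and $a$ is $4\kappa/\theta$-Lipschitz. In particular, $a$ is $s$-Hölder if $\kappa=\theta^s/4$.*

(b) *For all $x,y\in B$,*
$$g(y)-g(x)\le h_a(x,y)+\frac{\kappa\theta}{32}\max_i|w_i(y)-w_i(x)|.$$

(c) *Let $u:B\to\mathbb R$ be concave and let $u-g$ be $\sigma$-Lipschitz, with $\sigma\le\kappa/384$. Then $u$ is $\sigma$-Lipschitz on $B\cap\ker P$. Moreover,*
$$u(z)-\tfrac12\big(u(z+v)+u(z-v)\big)\ge\kappa\theta/64$$
*whenever $z\pm v\in\frac12B\cap\ker P$ and some $i\in I$ satisfies $w_i(z+\theta e_i)=1$ and $w_i(z\pm v+\theta e_i)=0$.*

**Proof.** Define $\Phi:H\to\mathbb R$ by $\Phi(t)=|t|^2/2$ for $|t|\le2$ and $\Phi(t)=2|t|-2$ otherwise. It is convex, and $\nabla\Phi$ is the metric projection onto the ball of radius 2.

Let $\beta(t):=(\max\{0,1-4|t|^2\})^2$. On its support, $\nabla\beta(t)=-16(1-4|t|^2)t$, and the eigenvalues of the Hessian lie in $[-16,32]$. Thus $|\nabla\beta|\le4$ and $\nabla\beta$ is 32-Lipschitz. For $c\in[0,1]^I$, put
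$$\Phi_c(t):=\Phi(t)+\frac1{32}\sum_{i\in I}c_i\,\beta(t-k_i).$$
The bumps have pairwise disjoint supports contained in $\{|t|\le3/2\}$, so $\Phi_c-\Phi$ has a 1-Lipschitz gradient. Hence $\Phi_c$ is convex on $\{|t|<2\}$, and it equals $\Phi$ on $\{|t|>3/2\}$. Being locally convex, it is convex. Furthermore, $|\nabla\Phi_c|\le2$, the gradient $\nabla\Phi_c$ is 2-Lipschitz, and
$$|\Phi_c-\Phi_{c'}|\le\tfrac1{32}\|c-c'\|_\infty,\qquad|\nabla\Phi_c-\nabla\Phi_{c'}|\le\tfrac18\|c-c'\|_\infty.\tag{5}$$
With $w(x):=(w_i(x))_{i\in I}$, define
$$g(x):=-\kappa\theta\,\Phi_{w(x)}(Px/\theta),\qquad a(x):=-\kappa P^*\nabla\Phi_{w(x)}(Px/\theta).$$

The operator $a$ is bounded by $2\kappa$ and is Lipschitz with constant $\kappa(2/\theta+\Lambda/8)\le4\kappa/\theta$. Since $\min\{1,t\}\le t^s$ for $t\ge0$, part (a) follows.

For (b), use (5) to replace $\Phi_{w(y)}(Py/\theta)$ by $\Phi_{w(x)}(Py/\theta)$, and apply the gradient inequality to the convex function $\Phi_{w(x)}$.

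To prove (c), let $R:=u-g$. As $\Phi_c(0)=0$, we have $R=u$ on $B\cap\ker P$, which gives the first claim. The points $z+\theta e_i$ and $z\pm v+\theta e_i$ belong to $B$, and $P$ maps them to $\theta k_i$. Since $\Phi_c(k_i)=\frac12+c_i/32$ and $u$ is concave,
$$R(z+\theta e_i)-\tfrac12\big(R(z+v+\theta e_i)+R(z-v+\theta e_i)\big)\ge\kappa\theta/32.$$
Translating the three points by $-\theta e_i$ changes the left-hand side by at most $6\theta\sigma\le\kappa\theta/64$. This gives the second claim. □

From now on,
$$\alpha(r):=\frac{rs}{rs+r-1},\qquad r\ge2.$$
This exponent decreases from $\alpha(2)=2s/(1+2s)$ to $s/(1+s)$.

**Theorem 3.4.** *Let $\dim E\ge2$. There exist a unit vector $e_0^*\in E^*$, an $s$-Hölder operator $a$ and a function $g$ such that*
$$g(y)-g(x)\le h_a(x,y)+\varepsilon|\langle e_0^*,y-x\rangle|\quad\forall x,y\in B,\tag{6}$$
*and $\delta(h_a)\ge2\cdot10^{-5}\varepsilon^{\alpha(2)}-\varepsilon$. Consequently, $\omega_E(\varepsilon)\ge10^{-5}\varepsilon^{\alpha(2)}$.*

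**Proof.** Auerbach's lemma in a two-dimensional subspace and the Hahn–Banach theorem give biorthogonal unit vectors $e_0,e_1\in E$ and $e_0^*,e_1^*\in E^*$. Let $n:=\lceil\varepsilon^{-1/(1+2s)}\rceil$. Apply Lemma 3.3 with $I=\{1\}$, $P=e_1^*$ and
$$\theta=\frac1{6n^2},\qquad\kappa=\frac{\theta^s}4,\qquad w_1(x)=\cos^2(2\pi n\langle e_0^*,x\rangle),\qquad\Lambda=2\pi n.$$
Since $\kappa\theta\Lambda/32\le n^{-1-2s}\le\varepsilon$, part (b) yields (6).

Let $u$ be a concave potential of $h_a+\delta d$, and put $\sigma:=\varepsilon+\delta$. Suppose that $\sigma\le\kappa/384$. For $|j|\le2n$, let $u_j:=u(je_0/(4n))$, and for $|j|<2n$, let $\Delta_j:=u_j-\frac12(u_{j+1}+u_{j-1})\ge0$. By Lemmas 3.2 and 3.3(c), $\Delta_j\ge\kappa\theta/64$ for even $j$. Hence
$$\frac\sigma2\ge u_0-\frac{u_{2n}+u_{-2n}}2=\sum_{|j|<2n}(2n-|j|)\Delta_j\ge2n^2\,\frac{\kappa\theta}{64}=\frac\kappa{192},$$
which is a contradiction. Thus $\delta(h_a)+\varepsilon\ge\kappa/384$.

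As $n\le2\varepsilon^{-1/(1+2s)}$, we have $\kappa\ge\varepsilon^{\alpha(2)}/96$, and the bound for $\delta(h_a)$ follows. Finally, $2\omega_E(\varepsilon)\ge\delta(h_a)+\varepsilon$ by Theorem 3.1. □

We can now state the main result.

**Theorem 3.5.** *For every infinite-dimensional Banach space $E$, every $s\in(0,1]$ and every $\varepsilon\in(0,1/4]$,*
$$10^{-5}\,\Omega_E(\varepsilon)\le\omega_E(\varepsilon)\le14\,\Omega_E(\varepsilon).$$

**Proof.** Only the first inequality remains. Choose an admissible $\tau\ge\max\{\tau_E(\varepsilon)/2,\varepsilon/4\}$, and put
$$\theta:=\tfrac16(\varepsilon\tau)^{1/(1+s)},\qquad\kappa:=\theta^s/4,\qquad\Lambda:=2/\tau.$$
Since $\varepsilon\le4\tau$ and $\tau\le1$, we have $\theta\le\tau$. So $\Lambda\theta\le2$, and clearly $\theta\le1/6$.

Admissibility means that $N_E(\tau)\ge1/(6\theta)$. Multiplying a suitable tree by $1/2$, we obtain a dyadic tree $(z_\nu)$ in $\frac12B$, of some height $n$, with
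$$\sum_{\nu\in I}2^{-|\nu|}\ge\frac1{12\theta},\qquad I:=\{\nu:|\nu|<n,\ \|z_{\nu+}-z_\nu\|\ge\tau/2\}.$$

Let $F$ be the linear span of the tree and $H:=\mathbb R^I$. The annihilator $F^\perp\subset E^*$ is infinite-dimensional. By (R3), there is a linear map $J:H\to F^\perp$ with $|t|/2\le\|Jt\|\le|t|$. Define $P:E\to H$ by $\langle Px,t\rangle=\langle Jt,x\rangle$. Then $\|P\|\le1$ and $F\subset\ker P$. The convex set $P(B)$ has support function $t\mapsto\|Jt\|$, so it contains the open ball of radius $1/2$. Therefore there are $e_\nu\in E$ with $\|e_\nu\|\le3$ and $Pe_\nu=k_\nu$.

Apply Lemma 3.3 with
$$w_\nu(x):=\max\{0,\,1-\Lambda\|x-z_\nu-\theta e_\nu\|\},\qquad\nu\in I.$$
The resulting operator $a$ is $s$-Hölder. Since $\kappa\theta\Lambda/32=\theta^{1+s}/(64\tau)\le\varepsilon$, the function $g$ is a potential of $h_a+\varepsilon d$.

Let $u$ be a concave potential of $h_a+\delta d$, and put $\sigma:=\varepsilon+\delta$. If $\sigma\le\kappa/384$, then Lemmas 3.2 and 3.3(c) apply to every triple $z_\nu,z_{\nu+},z_{\nu-}$ with $\nu\in I$. The remaining terms of (1) are nonnegative by concavity. Thus
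$$\sigma\ge u(z_\emptyset)-2^{-n}\sum_{|\nu|=n}u(z_\nu)\ge\frac1{12\theta}\cdot\frac{\kappa\theta}{64}=\frac\kappa{768}.$$
So $\sigma\ge\kappa/768$ in all cases. Using $\omega_E(\varepsilon)\ge\varepsilon$, we conclude that
$$2\omega_E(\varepsilon)\ge\delta(h_a)+\varepsilon\ge\frac\kappa{768}\ge\frac{\Omega_E(\varepsilon)}{768\cdot24\sqrt2},$$
and the first inequality follows. □

**Corollary 3.6.** *Let $E$ be a Banach space and $2\le r<\infty$.*

(i) *$\omega_E(\varepsilon)=O(\varepsilon^{\alpha(r)})$ if and only if $N_E(\tau)=O(\tau^{-r})$ as $\tau\to0$.*

(ii) *These conditions hold if $E$ has an equivalent norm with modulus of convexity of power type $r$. Conversely, they imply that $E$ has an equivalent norm of power type $r'$ for every $r'>r$.*

(iii) *$E$ is superreflexive if and only if $\omega_E(\varepsilon)=o(\varepsilon^{s/(1+s)})$. Otherwise, $\omega_E(\varepsilon)\asymp\varepsilon^{s/(1+s)}$.*

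(iv) *If $\dim E\ge2$ and $E$ is finite-dimensional or a Hilbert space, then $\omega_E(\varepsilon)\asymp\varepsilon^{\alpha(2)}$. For an infinite-dimensional space $L_p$, $1<p<\infty$, we have $\omega_{L_p}(\varepsilon)\asymp\varepsilon^{\alpha(\max\{2,p\})}$.*

**Proof.** Put $m:=r(1+s)-1$. The estimate $\Omega_E(\varepsilon)=O(\varepsilon^{\alpha(r)})$ is equivalent to $\tau_E(\varepsilon)=O(\varepsilon^{1/m})$. If $N_E(\tau)\le C\tau^{-r}$ on $(0,1]$, every admissible $\tau$ satisfies $\tau^m\le C^{1+s}\varepsilon$.

Conversely, suppose that $\tau_E(\varepsilon)\le C\varepsilon^{1/m}$ for small $\varepsilon$. A small $\tau$ is then not admissible for $\varepsilon=(\tau/2C)^m$, and so $N_E(\tau)^{1+s}<(2C)^m\tau^{-r(1+s)}$.

Moreover, for a norm $|\cdot|$ of power type $r$, identity (1) applied to $-|\cdot|^r$ gives $N_E(\tau)=O(\tau^{-r})$ by (R2). This covers finite-dimensional spaces, with $r=2$. Theorems 3.1 and 3.5 now prove (i) and the first part of (ii).

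The second part of (ii) is a standard renorming argument. Let $\psi_j$ be given by Lemma 2.4 for $\tau=2^{-j}$, and put
$$\Psi(x):=\sum_{j\ge0}2^{-jr'}\big(\psi_j(x)+\psi_j(-x)-2\psi_j(0)\big).$$
This function is bounded, even and convex on $B$, with $\Psi(0)=0$. It is $L$-Lipschitz on $\frac12B$ for some $L$, and
$$\tfrac12\big(\Psi(x+v)+\Psi(x-v)\big)-\Psi(x)\ge2^{-r'}\|v\|^{r'}\quad\text{whenever }x\pm v\in B.$$
Hence $\{\Psi\le8^{-r'}\}$ is contained in $\frac14B$ and is the unit ball of an equivalent norm $|\cdot|$. Let $|x|=|y|=1$, and write $z:=(x+y)/2=|z|z_0$ with $|z_0|=1$. Then
$$4^{-r'}\|x-y\|^{r'}\le\Psi(z_0)-\Psi(z)\le L(1-|z|),$$
so $|\cdot|$ has power type $r'$.

For (iii), a superreflexive space satisfies (ii) for some $r$ by (R2), and $\alpha(r)>s/(1+s)$. Otherwise, (R1) gives $\tau_0>0$ with $N_E(\tau_0)=+\infty$. Then $\tau_E(\varepsilon)\ge\tau_0$ for all $\varepsilon$, and Theorem 3.5 applies.

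The upper bounds in (iv) follow from (ii), and the lower bounds with exponent $\alpha(2)$ follow from Theorem 3.4. For $p>2$, take disjointly supported unit vectors $x_i\in L_p$. The tree of partial sums of $\tau\sum_{i\le\tau^{-p}}\pm x_i$ gives $N_{L_p}(\tau)\ge\tau^{-p}/2$ on $(0,1]$. Thus $\tau_{L_p}(\varepsilon)\ge c\,\varepsilon^{1/(p(1+s)-1)}$ for some $c>0$, and Theorem 3.5 completes the proof. □

**Remark 1.** 1. The normalizations are harmless. By scaling, the modulus for operators with Hölder constant $K$ on a ball of radius $R$ is $KR^s\,\omega_E(\varepsilon/(KR^s))$, for $\varepsilon\le KR^s/4$.

2. The Hölder bound cannot be replaced by boundedness and continuity. Repeat the proof of Theorem 3.4 with $\kappa=1/2$ and arbitrary $n$. It gives Lipschitz operators $a_n$ with $\|a_n\|\le1$ such that $h_{a_n}+\frac{\pi}{192n}d$ is cyclically antimonotone, whereas $\delta(h_{a_n})\ge\frac1{768}-\frac\pi{192n}$.

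3. The function $g$ in Theorem 3.4 satisfies
$$tg(x)+(1-t)g(y)\le g(tx+(1-t)y)+2\varepsilon t(1-t)\|x-y\|,\qquad 0\le t\le1.$$
The proof shows that, for $s=1$, every concave $u$ leaves a remainder $u-g$ with Lipschitz constant at least $2\cdot10^{-5}\varepsilon^{2/3}$. Thus the linear estimate in Páles' decomposition [7] has no analogue in dimension two or higher.

## 4. Concave potentials for vector bifunctions

Let $Y$ be a real locally convex Hausdorff space, $D\ne Y$ a closed convex cone in $Y$, and $q\in\operatorname{int}D$ a fixed direction. Let $D_q^+$ be the set of $\lambda\in Y^*$ that are nonnegative on $D$ and satisfy $\lambda(q)=1$. It is convex and weak\* compact, and it is a singleton if and only if $D$ is a half-space. The Gerstewitz function is (see [18])
$$\varphi_D^q(y):=\inf\{t\in\mathbb R:y\in tq-D\}=\max_{\lambda\in D_q^+}\lambda(y).$$

Following [5, Definition 4.2], we write $q\in\mathcal Q(f)$ if $\varphi_D^q\circ f$ is cyclically antimonotone. A map $A$ from $B$ to the continuous linear operators $E\to Y$ defines the vector variational inequality with bifunction
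$$f_A(x,y):=A(x)(y-x).$$

**Definition 4.1.** Put $\delta_q(A):=\delta(\varphi_D^q\circ f_A)$. Let $\mathcal A(\varepsilon)$ be the class of maps $A$ such that $q\in\mathcal Q(f_A)$ and, for some $\lambda_0\in D_q^+$, the operator $\lambda_0\circ A$ is $s$-Hölder and
$$\|\lambda\circ A(x)-\lambda_0\circ A(x)\|\le\varepsilon\quad\forall x\in B,\ \forall\lambda\in D_q^+.$$
Finally, let $\omega_{E,D,q}(\varepsilon):=\sup\{\delta_q(A):A\in\mathcal A(\varepsilon)\}$.

Since $\varphi_D^q\circ(f_A+\delta dq)=\varphi_D^q\circ f_A+\delta d$, the number $\delta_q(A)$ measures the Ekeland perturbation needed to obtain a concave potential. By Lemma 2.2, it also measures how close a pointwise linear scalarization $x\mapsto\lambda(x)\circ A(x)$, with $\lambda(x)\in D_q^+$, can come to a selection of the superdifferential of a concave function. It vanishes under any of the conditions (i)–(iv) of [5, Theorem 4.3], because a constant $\lambda$ then suffices.

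**Theorem 4.2.** *The following assertions hold.*

(i) *For all $E$, $D$ and $q$ as above, $\omega_{E,D,q}(\varepsilon)\le\omega_E(\varepsilon)\le14\,\Omega_E(\varepsilon)$.*

(ii) *If $\dim E\ge2$ and $D$ is not a half-space, then $\omega_{E,D,q}(\varepsilon)\ge2\cdot10^{-5}\varepsilon^{\alpha(2)}-2\varepsilon$.*

(iii) *If $Y=\mathbb R\times E$, $D=\{(t,v):t\ge\|v\|\}$ and $q=(1,0)$, then $\omega_{E,D,q}(\varepsilon)\ge\omega_E(\varepsilon)-\varepsilon$.*

**Proof.** (i) Let $A\in\mathcal A(\varepsilon)$ and $a:=\lambda_0\circ A$. Then
$$h_a\le\varphi_D^q\circ f_A\le h_a+\varepsilon d.\tag{7}$$
The second inequality shows that $h_a+\varepsilon d$ is cyclically antimonotone. The first gives $\delta_q(A)\le\delta(h_a)\le\omega_E(\varepsilon)$.

(ii) As $D_q^+$ is not a singleton, there is $y\in Y$ for which $\{\lambda(y):\lambda\in D_q^+\}$ is a nondegenerate compact interval. Adding a multiple of $q$ and rescaling, we obtain $y_0$ for which this interval is $[-1,1]$. With $a$ and $e_0^*$ from Theorem 3.4, define
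$$A(x)v:=\langle a(x),v\rangle q+\varepsilon\langle e_0^*,v\rangle y_0.$$
Then $\lambda\circ A(x)=a(x)+\varepsilon\lambda(y_0)e_0^*$, and so
$$(\varphi_D^q\circ f_A)(x,y)=h_a(x,y)+\varepsilon|\langle e_0^*,y-x\rangle|.$$
By (6), $q\in\mathcal Q(f_A)$. Choosing $\lambda_0$ with $\lambda_0(y_0)=0$, we see that $A\in\mathcal A(\varepsilon)$. By (7), $\delta_q(A)\ge\delta(h_a)-\varepsilon$, and Theorem 3.4 applies.

(iii) Here $D_q^+=\{1\}\times B^*$ and $\varphi_D^q(t,v)=t+\|v\|$. Let $a$ be $s$-Hölder with $h_a+\varepsilon d$ cyclically antimonotone. The map $A(x)v:=(\langle a(x),v\rangle,\varepsilon v)$ satisfies $\varphi_D^q\circ f_A=h_a+\varepsilon d$, and it belongs to $\mathcal A(\varepsilon)$ with $\lambda_0=(1,0)$. Again $\delta_q(A)\ge\delta(h_a)-\varepsilon$, and we take the supremum over $a$. □

**Remark 2.** 1. Let $\dim E\ge2$. Since $\omega_E(\varepsilon)\ge10^{-5}\varepsilon^{2/3}$, parts (i) and (iii) show that the supremum of $\omega_{E,D,q}(\varepsilon)$ over all $Y$, $D$ and $q$ is asymptotic to $\omega_E(\varepsilon)$. The rates of Theorem 3.5 and Corollary 3.6 are therefore also the optimal rates of the vector problem.

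2. In a Hilbert space of dimension at least two, parts (i) and (ii) give $\omega_{E,D,q}(\varepsilon)\asymp\varepsilon^{2s/(1+2s)}$ for *each* cone $D$ that is not a half-space. In particular, the exponent $2/3$ is already optimal for Lipschitz problems in the plane with two criteria and $D=\mathbb R^2_+$.

The question of the introduction can now be answered.

**Corollary 4.3.** *The following statements are equivalent.*

(i) *For every $A$ with $q\in\mathcal Q(f_A)$, the bifunction $\varphi_D^q\circ f_A$ has a concave potential.*

(ii) *Either $\dim E=1$ or $D$ is a half-space.*

**Proof.** If (ii) fails, Theorem 4.2(ii) with $s=1$ and small $\varepsilon$ gives $A$ with $q\in\mathcal Q(f_A)$ and $\delta_q(A)>0$. If $D$ is a half-space, then $\varphi_D^q$ is linear and Rockafellar's theorem applies.

Finally, let $E=\mathbb R$ and write $\{\lambda\circ A(x):\lambda\in D_q^+\}=[m(x),M(x)]$. For $x<y$, the cycle $x,y$ gives $(M(x)-m(y))(y-x)\ge0$. Hence $b(x):=\sup_{y\ge x}m(y)$ is nonincreasing and belongs to $[m(x),M(x)]$. A primitive of $b$ is a concave potential of $h_b\le\varphi_D^q\circ f_A$. □

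Concavity also gives information on the location of Ekeland points, which an arbitrary potential, as used in [5], does not provide.

**Corollary 4.4.** *Let $A\in\mathcal A(\varepsilon)$ and $\delta>14\,\Omega_E(\varepsilon)$. Every nonempty compact convex set $K\subset B$ has an extreme point $\bar x$ such that*
$$f_A(\bar x,x)+\delta\,d(\bar x,x)\,q\notin-D\quad\forall x\in K\setminus\{\bar x\}.$$

**Proof.** Let $a:=\lambda_0\circ A$. By (7) and Theorem 3.1, $h_a+\delta'd$ has a concave potential $u$ for some $\delta'<\delta$. As $a$ is bounded, $u$ is Lipschitz. By Bauer's principle, $u$ attains its minimum over $K$ at an extreme point $\bar x$. For $x\in K\setminus\{\bar x\}$,
$$\lambda_0\big(f_A(\bar x,x)+\delta d(\bar x,x)q\big)=h_a(\bar x,x)+\delta d(\bar x,x)>u(x)-u(\bar x)\ge0.$$
Since $\lambda_0\le0$ on $-D$, the assertion follows. □
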